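\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\mds}{\mathrm{mds}}

\title{The memory needed for replication to match MDS download latency on exponential servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A file of $V$ fragments is stored without coding on $B$ servers that hold $K$ fragments each, and is read from all servers in parallel. Fragment download times are independent and identically exponential, cancellation is free, and different fragments may have different numbers of replicas. We find the optimal trade-off between memory and latency, over all placements and adaptive schedules, as $V\to\infty$ with $V$ at most polynomial in $B$. Let $L=V/B$ and $\lambda=\ln\min\{B,V\}$. To finish with high probability at the same instant as a system with unlimited memory, an MDS code needs $K=L+\sqrt{2L\lambda}$, and replication needs $K=L+\sqrt{2L\lambda}+\lambda^2/2$, both up to $o(\sqrt L+\lambda^2)$. We also determine, to a factor $1+o(1)$, the least redundancy $K-L$ that brings the mean download time within a factor $1+\epsilon$ of the ideal, for $V^{-O(1)}\le\epsilon=O(1)$ with $\epsilon L=o(\lambda)$. For $V=B$ it is $\ln B\,\ln(1+1/\epsilon)$, whereas a common replication factor forces $\epsilon\ge(\ln(B/K)-1)/K$. One fixed download order attains all of these limits.
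\end{abstract}

\section{Introduction}

A file in a distributed storage system is usually read from many servers at once, and the read ends only when its last missing piece arrives. Redundant storage shortens the wait for that piece. If a file of $V$ fragments is encoded with a maximum distance separable (MDS) code, then any $V$ coded fragments suffice, and a server helps until it has delivered everything it stores. Replication needs no encoding or decoding, but towards the end of a download only the holders of a few particular fragments can help. A basic question is how much additional memory replication needs in order to be as fast as coding.

Jinan, Badita, Sarvepalli, and Parag~\cite{JBSP,JBSP21} compared the two approaches on $B$ servers that each store $K$ fragments and have exponential service times. They asked which placement of replicas, and which download order, minimize the mean download time. They showed that replication matches MDS coding if $K\ge V$. They also showed that, for fixed $K/V$, a random placement keeps almost all servers useful on average as $V$ grows.

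In these works all fragments have the same number of replicas, although the memory constraint does not require this. The restriction turns out to be very costly. Let $V=B$, and suppose that the mean download time may exceed that of a system with unlimited memory by only the mean gap between two deliveries. With a common replication factor, each server must store at least a quarter of the file. We show that in general $(1+o(1))\ln^2B$ fragments per server are necessary and sufficient. For larger files the comparison with coding is closer still. If $\ln^3B\ll V/B\le B^{O(1)}$, then replication reproduces the ideal download time, with high probability, using asymptotically the same redundancy as an MDS code.

\subsection{Related work}

The latency of redundant storage has mostly been analyzed with one coded fragment per server~\cite{JLS,BPC}, where MDS codes outperform replication~\cite{BPC}. Servers that work through ordered lists of uncoded items appear in~\cite{JBSP,JBSP21} and in distributed learning~\cite{AG}. We take the model, and the smallest index first policy, from~\cite{JBSP}.

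The closest techniques come from hashing. If $B\gg V^2$, then a server is unlikely to finish twice, and our problem resembles that of filling a hash table without moving keys. Multilevel, filter, and funnel hashing~\cite{BK,FPSS,FKK} fill a table in levels, and make the slots of later levels available to more keys. Farach-Colton, Krapivin, and Kuszmaul~\cite{FKK} proved that the optimal worst-case expected probe cost of a greedy table with a fraction $\delta$ of empty slots is $\Theta(\log^2(1/\delta))$, along with a high-probability lower bound for nongreedy tables. Petkus~\cite{Petkus} gives a cascade of levels that fills a table completely. Two ideas used here come from this literature: making the last items increasingly available, and summing coupon-collector constraints over scales. We need two things that these works do not provide. The first is the leading constants. The second is an analysis of repeated service: every key has fresh hash values, while a server offers the same stored set each time it finishes, and it may finish polynomially many times.

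Giving priority to vertices of small expected degree was studied for online matching by Aamand, Chen, and Indyk~\cite{ACI}. Our Lemma~\ref{lem:contract} adapts the two-sided exponential potential that Peres, Talwar, and Wieder~\cite{PTW} used for balanced allocations.

\subsection{Main contributions}

The following results hold for identical exponential servers with free cancellation, as $V\to\infty$ with $V$ at most polynomial in $B$. We write $L=V/B$ and $\lambda=\ln\min\{B,V\}$.
\begin{enumerate}
\item We find the memory at which replication attains the ideal download time with high probability. It exceeds the corresponding memory of an MDS code by $\lambda^2/2+o(\sqrt L+\lambda^2)$ (Theorem~\ref{thm:mds}).
\item We find, to first order, the least redundancy for which the mean download time is within a factor $1+\epsilon$ of the ideal, for $V^{-O(1)}\le \epsilon=O(1)$ with $\epsilon L=o(\lambda)$ (Theorem~\ref{thm:mean}).
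\item Our lower bounds hold for all adaptive policies, and our constructions use one fixed order. Thus the Markov decision problem of~\cite{JBSP} need not be solved to reach these limits.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} states the problems and their solutions. Section~\ref{sec:bounds} gives bounds that hold for every scheme, and Section~\ref{sec:random} constructs our schemes. The two theorems are proved in Sections~\ref{sec:mds} and~\ref{sec:mean}. Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $[N]=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. Asymptotic inequalities are asserted for all sufficiently large systems. Implied constants may depend on fixed parameters, except that those in $O(\delta)$ do not depend on $\delta$. We use the Chernoff, Bernstein, and bounded differences inequalities~\cite{BLM}. In particular, if $X$ is binomial, or is a sum of independent unit exponentials, and $\E X\le m$, then
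\begin{equation}\label{eq:bern}
P\big(|X-\E X|>\sqrt{2mt}+t\big)\le 2e^{-t},\qquad t>0.
\end{equation}

\section{System model}\label{sec:model}

\subsection{Storage model}

\begin{defn}
A \emph{replication storage scheme with memory $K$} assigns to each fragment $v\in[V]$ a nonempty \emph{occupancy set} $\Phi_v\subseteq[B]$, so that each server belongs to at most $K$ of these sets. The \emph{replication factor} of $v$ is $R_v=|\Phi_v|$.
\end{defn}

Under \emph{MDS storage with memory $K$}, the $BK$ symbols of a $(BK,V)$ MDS code are divided equally among the servers. In both cases $K\ge L=V/B$, and we call $K-L$ the \emph{redundancy}.

\subsection{Fragment download time model}

One request is sent to all servers. A server is \emph{useful} if it stores a fragment that has not yet been downloaded. Download times are independent and exponential with rate $\mu$, and a download can be cancelled at no cost. Equivalently, the servers carry independent Poisson clocks of rate $\mu$. A \emph{tick} of a useful server delivers the fragment scheduled there, and any other tick is wasted. The servers of successive ticks are independent and uniform on $[B]$.

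Let $D$ be the file download time, and let $T\ge V$ be the number of ticks in $[0,D]$. By Wald's identity,
\begin{equation}\label{eq:wald}
\E[D]=\E[T]/(B\mu).
\end{equation}
The \emph{ideal download time} $D^\circ$ is the time of the $V$th tick. It is the download time when every server stores the whole file, and its mean is $L/\mu$. Under replication or MDS storage we have $D\ge D^\circ$, with equality exactly when $T=V$. In the proofs we take $\mu=1$.

\subsection{Download sequence and scheduling}

A \emph{scheduling policy} assigns to each useful server one of its missing fragments. It may be randomized and may depend on the entire past. The nonadaptive \emph{smallest index first} policy always assigns the missing fragment of least index.

\begin{lem}\label{lem:claim}
Go through the fragments in order of index, and let each fragment $v$ \emph{claim} the earliest unclaimed tick of a server in $\Phi_v$. Under smallest index first, each fragment is delivered by the tick that it claims.
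\end{lem}
\begin{IEEEproof}
While $v$ is missing, every tick of a server in $\Phi_v$ delivers $v$ or a fragment of smaller index. The result follows by induction on $v$.
\end{IEEEproof}

\section{Problem formulation}\label{sec:problem}

Throughout the paper $A\ge1$ is an arbitrary constant, and
\begin{equation}\label{eq:regime}
V\to\infty,\qquad V\le B^A,\qquad n=\min\{B,V\},\qquad \lambda=\ln n .
\end{equation}
Thus $V\le n^A$. No upper bound is placed on $B$.

\begin{prob}
For $\eta\in(0,1)$, find the least memory $K_\rep(\eta)$ for which some replication storage scheme and scheduling policy achieve $P(D=D^\circ)\ge\eta$. Compare it with the least such memory $K_\mds(\eta)$ for MDS storage.
\end{prob}

\begin{thm}\label{thm:mds}
Under \eqref{eq:regime}, for every fixed $\eta\in(0,1)$,
\begin{align}
K_\mds(\eta)&=L+\sqrt{2L\lambda}+o(\sqrt L+\lambda^2),\label{eq:Kmds}\\
K_\rep(\eta)&=L+\sqrt{2L\lambda}+\tfrac12\lambda^2+o(\sqrt L+\lambda^2).\label{eq:Krep}
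\end{align}
With memory of the form \eqref{eq:Krep}, some scheme achieves $P(D=D^\circ)\to1$ under smallest index first.
\end{thm}

If $L=o(\lambda^4)$, then the price of not coding is $(\frac12+o(1))\lambda^2$ fragments per server. For larger $L$ it is $o(\sqrt L)$, which is less than the standard deviation of the load of one server. If $L/\lambda^3\to\infty$, then the ratio of the two redundancies tends to one.

\begin{prob}
For $\epsilon>0$, find the least memory $K^*(\epsilon)$ for which some replication storage scheme and scheduling policy achieve $\E[D]\le(1+\epsilon)\E[D^\circ]$.
\end{prob}

\begin{thm}\label{thm:mean}
Assume \eqref{eq:regime}, $V^{-A}\le\epsilon\le A$, and $\epsilon L=o(\lambda)$. Then
\begin{equation}\label{eq:Kstar}
K^*(\epsilon)=L+(1+o(1))(\Lambda+\sigma),
\end{equation}
where
\[
\Lambda=\lambda\ln\Big(1+\frac{\min\{1,\lambda/L\}}{\epsilon}\Big),\qquad
\sigma=\sqrt{2L\ln\frac{B}{\epsilon\sqrt L}} .
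\]
Memory of the form \eqref{eq:Kstar} suffices under smallest index first.
\end{thm}

\begin{cor}\label{cor:const}
If $V\to\infty$, $V=o(B\ln B)$, and $K/\ln V\to c\in(0,\infty)$, then the least mean download time under replication is
\[
\frac{V}{B\mu}\cdot\frac{1+o(1)}{1-e^{-c}} .
\]
\end{cor}
\begin{IEEEproof}
Here $\lambda\sim\ln V$. For every fixed $\epsilon$ we have $L+\sigma=o(\lambda)$, and so $K^*(\epsilon)\sim\ln V\,\ln(1+1/\epsilon)$. The least feasible $\epsilon$ therefore tends to $1/(e^c-1)$.
\end{IEEEproof}

\begin{rem}\label{rem:common}
Suppose that all fragments have the same replication factor $R\le KB/V$. As observed in~\cite{JBSP}, at most $jR$ servers are useful when $j$ fragments are missing. Hence
\[
\E[T]-V\ge\sum_{j\le V/K}\Big(\frac{V}{Kj}-1\Big)\ge\frac VK\Big(\ln\frac VK-1\Big),
\]
that is, $\epsilon\ge(\ln(V/K)-1)/K$. For $V=B$ and $\epsilon=1/B$ this forces $K\ge B/4$, while Theorem~\ref{thm:mean} gives $K^*(\epsilon)\sim\ln^2B$.
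\end{rem}

\section{Performance bounds}\label{sec:bounds}

Fix any replication storage scheme with memory $K$, and any policy. In this section the fragments are ranked so that $R_1\ge\dots\ge R_V$, and we put $p_s=R_s/B$. Let $\zeta B$ be the number of fragments with more than one replica. Since $KB\ge\sum_sR_s$, every set $I\subseteq[V]$ of ranks satisfies
\begin{equation}\label{eq:count}
K\ge L+\zeta+\sum_{s\in I}\Big(p_s-\frac2B\Big).
\end{equation}
The next two lemmas give lower bounds on $p_s$ and on $\zeta$.

\subsection{Highly replicated fragments}

The occupancy sets may overlap in any way. The memory constraint alone is enough for a coupon-collector bound.

\begin{lem}\label{lem:coupon}
Let $s\ge1$ and $j\ge2K$ be integers with $s+j\le V$, and write $p=p_s$. Then
\begin{align}
P(T=V)&\le (K/j)\,e^{p(s+j)},\label{eq:c1}\\
\E[T]-V&\ge\frac{\ln(j/K)-1}{p}-(s+j),\label{eq:c2}\\
\E[T]-V&\ge\frac1{2p}\min\Big\{1,\ \frac{j}{2eK}(1-p)^{s+j}\Big\}.\label{eq:c3}
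\end{align}
\end{lem}
\begin{IEEEproof}
Condition on the history up to the first time at which exactly $s+j$ fragments are missing. At least $V-s-j$ ticks have occurred. Select $j$ missing fragments of rank greater than $s$. Let $Y_k$ count the selected fragments none of whose servers occurs among the next $k$ ticks, and let $H=\min\{k:Y_k=0\}$. Then $T-V\ge(H-s-j)_+$.

Suppose that $Y_k=y>0$, and that server $b$ stores $y_b$ of these $y$ fragments. We have $y_b\le K$ and $\sum_by_b\le pBy$. The expected increase of $1/(Y_k+K)$ in one tick is therefore
\[
\frac1B\sum_b\frac{y_b}{(y+K)(y+K-y_b)}\le\frac{p}{y+K}.
\]
Thus $\E[1/(Y_k+K)]\le e^{pk}/j$, and Markov's inequality gives $P(H\le k)\le(K/j)e^{pk}$. This proves \eqref{eq:c1}. It also gives
\[
\E[H]\ge\int_0^\infty\big(1-(K/j)e^{pk}\big)_+dk\ge\frac{\ln(j/K)-1}{p},
\]
which proves \eqref{eq:c2}.

By following one surviving fragment, we see that $P(H>k+i)\ge(1-p)^iP(H>k)$. Hence $\E(H-s-j)_+\ge P(H>s+j)/p$. For $k_0=\lfloor p^{-1}\ln(j/(2K))\rfloor$ we have $P(H>k_0)\ge1/2$, so that $P(H>s+j)\ge\frac12(1-p)^{(s+j-k_0)_+}$. Finally $(1-p)^{k_0}\le e^{-pk_0}\le 2eK/j$, and \eqref{eq:c3} follows.
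\end{IEEEproof}

\subsection{Fragments with a single replica}

Let $Z_b$ be the number of ticks of server $b$ among the first $V$ ticks.

\begin{lem}\label{lem:private}
Let $L\ge\lambda$ and $0<t=O(\lambda)$. Put
\[
d_t=\sqrt{2Lt}-t-\frac{\sqrt L}{\lambda}-1,\qquad \pi_t=1-\exp\Big(-\frac{Be^{-t}}{4\lambda}\Big),
\]
and suppose that $d_t\ge0$. Then $P(\max_bZ_b\ge L+d_t)\ge\pi_t$. Moreover, if $y\ge1$ is an integer and $\zeta\le d_t-y-1$, then $P(T>V)\ge\pi_t$ and $\E[T]-V\ge By\pi_t$.
\end{lem}
\begin{IEEEproof}
Let $k$ be an integer with $d=|k-L|\le\sqrt{2Lt}-t$, so that $d\le L/2$. Stirling's formula~\cite[Lemma 4.7.1]{Ash} gives $P(Z_1=k)\ge(8k)^{-1/2}e^{-J}$, where
\[
J=k\ln\frac kL+(V-k)\ln\frac{V-k}{V-L}\le\frac{d^2}{2(L-d)}+\frac{d^2}{V-L}\le t+o(1).
\]
Hence $P(Z_1=k)\ge e^{-t}/(4\sqrt L)$. On each side of $L$, at least $\sqrt L/\lambda$ such integers have $d\ge d_t$. Both $P(Z_1\ge L+d_t)$ and $P(Z_1\le L-d_t)$ are therefore at least $e^{-t}/(4\lambda)$.

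Multinomial counts are negatively associated~\cite{JP}. Thus the probability that all of them lie below given thresholds, or that all lie above, is at most the product of the marginal probabilities. This proves the first assertion.

Let $m_b$ be the number of fragments stored only on $b$. The average of these numbers is $L-\zeta$. The function $k\mapsto\ln P(Z_1>k)$ is concave and nonincreasing, because the binomial law is log-concave. By Jensen's inequality,
\[
P(Z_b>m_b-y\text{ for all }b)\le\prod_bP(Z_1>m_b-y)\le P\big(Z_1>\lfloor L-\zeta\rfloor-y\big)^B\le1-\pi_t .
\]
On the complementary event some server must tick $y$ more times before the download ends, and this takes $By$ further ticks on average.
\end{IEEEproof}

\section{Randomized storage ensemble}\label{sec:random}

We now construct a random scheme that is meant to finish within $V+x$ ticks under smallest index first. The fragments of small index form the \emph{bulk}. They have boundedly many replicas, and they even out the progress of the servers. The remaining fragments form the \emph{tail}, in which the replication factor grows towards the end of the file.

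Fix $\delta\in(0,1/20)$ and $M\ge1$, and call a probability \emph{negligible} if it is $O(n^{-M})$. Let $q=\delta^2/4$, and choose $\kappa>0$ with $e^{-\delta^2/\kappa}\le qe^{-1/\delta}$. Then choose $\gamma\in(0,\delta/2]$ sufficiently small in terms of $\delta,\kappa,M,A$. Let $x$ be an integer with $0\le x\le AV$ and $x=o(\lambda B)$, and put
\[
N=\min\{V+x,\lfloor\gamma\lambda B\rfloor\},\qquad v_0=\lceil\lambda^{3/2}\rceil,\qquad
\cT=\{v\in\mathbb Z:\max\{x,v_0\}<v\le N\}.
\]
The bulk consists of the first $V'=V+x-N$ fragments, and may be empty. The construction also takes as input numbers $t$ and $(\omega_v:v\in\cT)$ such that
\begin{equation}\label{eq:inputs}
\lambda\le t=O(\lambda),\qquad \delta\lambda\le\omega_v=O(\lambda),\qquad\sum_{v\in\cT}e^{-\omega_v}\le1 .
\end{equation}

\subsection{Placement of the tail}

Label the $N-x$ tail fragments $N,N-1,\dots,x+1$ in order of increasing index. Fragments with label $v\le v_0$ are stored on every server. For $v\in\cT$, let
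\[
R_v=\Big\lceil\frac{B\omega_v}{(1-6\delta)v}\Big\rceil ,
\]
which is $o(B)$ uniformly in $v$. Go through $\cT$ in decreasing order and group its fragments into \emph{layers}, opening a new layer when the sum of the $R_v$ in the current one would exceed $B$. For each layer take an independent uniform permutation of the servers, and use consecutive disjoint blocks of sizes $R_v$ as the occupancy sets. A server stores at most one fragment of each layer, and every layer but the last has $(1-o(1))B$ replicas. The tail therefore uses memory at most
\begin{equation}\label{eq:tailmem}
K_{\rm tail}=v_0\one\{x<v_0\}+(1+o(1))\Big(\gamma\lambda+\frac1{1-6\delta}\sum_{v\in\cT}\frac{\omega_v}{v}\Big).
\end{equation}

Suppose that the bulk leaves $N$ of the first $V+x$ ticks unclaimed. We call the sequence of their servers a \emph{word}, and we number its \emph{positions} backwards in time, so that position $1$ is the latest. When fragment $v$ makes its claim, at least $v$ positions are still unclaimed. If these belonged to distinct servers, then $\Phi_v$ would miss them all with probability at most $e^{-\omega_v}$. The difficulty is to show that the unclaimed positions do not accumulate on too few servers.

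\begin{defn}
A word is \emph{regular} if
\begin{itemize}
\item[(W1)] no server occurs more than $\kappa\lambda$ times, and
\item[(W2)] for every block of $j\ge v_0/2$ consecutive positions, all at most $(1-\delta)N$, at most $Be^{-(1-\delta)j/B}$ servers are absent from the block.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:tail}
For every regular word and every $v\in\cT$, the probability over the tail placement that $v$ claims no position of the word is at most $e^{-\omega_v}+O(n^{-M})$. Tail fragments with $v\le v_0$ always claim a position.
\end{lem}
\begin{IEEEproof}
The last assertion holds because at least $v\ge1$ positions are unclaimed. For $v\in\cT$, consider the state just before the layer of $v$ is processed. Let $X_v(r)$ be the number of claimed positions in $[r]$, and let $F_v(r)$ be the fraction of servers that have no unclaimed position greater than $r$. For integers $0\le r\le(1-\delta)v$, put
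\[
g(v,r)=(1-\delta)v-r,\qquad \psi(v,r)=\delta\min\{v,B\}\,e^{-g(v,r)/(\delta B)} .
\]
Let $\cE_v$ be the event that $X_v(r)\le\psi(v,r)$ for all integers $r\in[\delta v,(1-\delta)v]$. It is determined by the earlier layers.

\emph{Step 1.} We show that on $\cE_v$,
\begin{align}
F_v(r)^{R_v}&\le q\,e^{-g(v,r)/(\delta B)}, &&0\le r\le(1-\delta)v,\label{eq:crude}\\
F_v(r)^{R_v}&\le e^{-\omega_v}, &&0\le r\le\delta v.\label{eq:sharp}
\end{align}
Write $g=g(v,r)$. At least $v-r\ge\delta v$ unclaimed positions exceed $r$, so (W1) gives $F_v(r)\le1-\delta v/(\kappa\lambda B)$. Since $R_v\ge\delta\lambda B/v$, we get $F_v(r)^{R_v}\le e^{-\delta^2/\kappa}\le qe^{-1/\delta}$. This proves \eqref{eq:crude} when $g\le B$.

A server counted by $F_v(r)$ is either absent from positions $r+1,\dots,r+j$ or has a claimed position among them. By (W2),
\begin{equation}\label{eq:window}
F_v(r)\le e^{-(1-\delta)j/B}+X_v(r+j)/B\qquad\text{if } j\ge v_0/2\text{ and }r+j\le(1-\delta)v .
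\end{equation}
If $g>B$, take $j=\lfloor g/2\rfloor$. Then $r+j\ge\delta v$ and $g(v,r+j)\ge g/2$, so
\[
F_v(r)\le e^{-g/(3B)}+\delta e^{-g/(2\delta B)}\le(1+\delta)e^{-g/(3B)}\le e^{-g/(4B)} .
\]
Since $R_v\ge\delta/\gamma$, this gives \eqref{eq:crude} once $\delta/(4\gamma)\ge1/\delta+\ln(1/q)$.

If $r\le\delta v$, choose $j$ so that $r+j=\lfloor(1-2\delta)v\rfloor$. Then $j\ge(1-4\delta)v$ and $g(v,r+j)\ge\delta v$. With $u=v/B$, \eqref{eq:window} gives
\[
F_v(r)\le e^{-(1-5\delta)u}+\delta ue^{-u}\le e^{-(1-6\delta)u},
\]
and \eqref{eq:sharp} follows from the definition of $R_v$.

\emph{Step 2.} We show that all the events $\cE_v$ hold, except with negligible probability. Let $I_v(r)$ be the indicator that $\cE_v$ holds and that $\Phi_v$ contains only servers counted by $F_v(r)$. The occupancy sets within a layer are disjoint. Hence $I_v(r)=1$ whenever $\cE_v$ holds and $v$ claims no position greater than $r$.

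Fix $v\in\cT$ and an integer $r\in[\delta v,(1-\delta)v]$, and write $\psi=\psi(v,r)$. For $v<v'\le N$, let $a_{v'}=qe^{-g(v',r)/(\delta B)}$ if $v'<r/\delta$, and let $a_{v'}=e^{-\omega_{v'}}$ otherwise. Given the earlier layers, a union of occupancy sets from one layer is a uniform subset of its size. A uniform $k$-subset lies inside a given set of density $F$ with probability at most $F^k$. Conditioning layer by layer and using Step~1, we obtain
\[
\E\prod_{v'\in J}I_{v'}(r)\le\prod_{v'\in J}a_{v'}\qquad\text{for all }J\subseteq\{v+1,\dots,N\}.
\]
Since $g(v',r)=g(v,r)+(1-\delta)(v'-v)$, condition \eqref{eq:inputs} gives
\[
\sum_{v'>v}a_{v'}\le qe^{-g(v,r)/(\delta B)}\min\Big\{\frac v\delta,\frac{\delta B}{1-\delta}\Big\}+1\le\frac\psi4+1 .
\]
Expanding $\prod_{v'>v}(1+(e-1)I_{v'}(r))$ now yields $\E\exp(\sum_{v'>v}I_{v'}(r))\le e^{\psi/2+2}$. Therefore
\begin{equation}\label{eq:chern}
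P\Big(\sum_{v'>v}I_{v'}(r)>\psi\Big)\le e^{2-\psi/2}.
\end{equation}
If $v\le B$, then $\psi\ge\delta e^{-1/\delta}v_0$. If $v>B$, then $\psi\ge\delta Bn^{-\gamma/\delta}\ge\delta\sqrt n$. Hence the sum of \eqref{eq:chern} over the at most $N^2=n^{O(1)}$ pairs $(v,r)$ is negligible.

If some $\cE_v$ fails, take the largest such $v$. Then $X_v(r)\le\sum_{v'>v}I_{v'}(r)$ for all $r\le(1-\delta)v$, so one of the events in \eqref{eq:chern} occurs. This completes Step~2. Finally, $v$ claims no position with probability at most $P(\cE_v^c)+\E[I_v(0)]$, and $\E[I_v(0)]\le e^{-\omega_v}$ by \eqref{eq:sharp}.
\end{IEEEproof}

\subsection{Placement of the bulk}

Process the fragments as in Lemma~\ref{lem:claim}. Define the \emph{level} $z_b$ of server $b$ as the latest download time of a processed fragment stored on $b$, or zero if there is none. The claimed ticks of $b$ are exactly those in $[0,z_b]$. Only this part of its clock has been examined, so by the strong Markov property the clocks above the levels are fresh independent Poisson processes. If the next fragment has occupancy set $\Phi$, then its download time $\tau$ satisfies
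\[
\sum_{b\in\Phi}(\tau-z_b)_+=W,
\]
where $W$ is a unit exponential independent of $\Phi$ and of the past. Each level in $\Phi$ then becomes $\max\{z_b,\tau\}$. We call this operation \emph{pouring} the volume $W$ onto $\Phi$. It has two elementary properties.
\begin{itemize}
\item[(P1)] For fixed $\Phi$ and $W$, pouring does not increase the $\ell^1$ distance between two level vectors. To see this, compare both with their coordinatewise maximum, and note that pouring is monotone and adds $W$ to the sum of the levels.
\item[(P2)] Among all ways of adding nonnegative amounts with total $W$ to the levels in $\Phi$, pouring minimizes $\sum_b\varphi(z_b)$ for every differentiable convex $\varphi$. Indeed, the new value of $\varphi'(z_b)$ equals $\varphi'(\tau)$ wherever volume was added, and is at least $\varphi'(\tau)$ elsewhere in $\Phi$.
\end{itemize}
The \emph{spread} of the levels is $\Omega=\max_bz_b-\min_bz_b$.

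\begin{lem}\label{lem:contract}
Let $R$ be even, with $2\le R\le B$. Starting from levels with spread $\Omega_0$, pour $k$ independent unit exponential volumes onto independent uniform $R$-subsets of $[B]$. For every $y\ge0$, the resulting spread $\Omega_k$ satisfies
\[
P\Big(\Omega_k>\Big(\Omega_0-\frac{k}{7B}\Big)_++y\Big)\le246B^2e^{-Ry/20}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:contract}.
\end{IEEEproof}

This lemma alone would lose a constant factor in the redundancy. The next one shows that two replicas per fragment absorb the imbalance left by unreplicated fragments without such a loss. Put
\[
\ell=\lceil\sqrt{2Lt}+t\rceil,\qquad \Delta=\sqrt{\ell\lambda}+\ell B^{-c},\qquad c=10^{-3}.
\]

\begin{lem}\label{lem:pairs}
Let $L\ge\lambda$, and let $m$ be an integer with $1\le m\le L$. Suppose that each server stores $m$ of the first $mB$ fragments, each of which has one replica, and that the next $\ell B$ fragments are stored on independent uniform pairs of servers. After these fragments the spread is at most $C_1\Delta$, except with probability $2Be^{-t}+O(n^{-M})$. The constant $C_1$ does not depend on $m$.
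\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:pairs}.
\end{IEEEproof}

\subsection{The complete scheme}

\begin{prop}\label{prop:scheme}
There is a random storage scheme that always has memory at most $K_{\rm bulk}+K_{\rm tail}$, where $K_{\rm bulk}=0$ if $V'=0$, and otherwise
\begin{equation}\label{eq:bulkmem}
K_{\rm bulk}\le L+\sqrt{2Lt}+O\big(\lambda+(L\lambda^3)^{1/4}\big)+o(\sqrt L).
\end{equation}
Under smallest index first there is an event $G$, determined by the scheme and the first $V+x$ ticks, with the following properties.
\begin{itemize}
\item[(a)] $P(G^c)\le2Be^{-t}\one\{L\ge\lambda\}+O(n^{-M})$.
\item[(b)] On $G$, only tail fragments with labels in $\cT$ can be missing after $V+x$ ticks.
\item[(c)] For $v\in\cT$, the probability that $G$ holds and $v$ is missing after $V+x$ ticks is at most $e^{-\omega_v}+O(n^{-M})$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
Suppose first that $V'>0$. Then $L\ge\gamma\lambda/2$, and so $n=B$. Let $R_0$ be a large even constant, and let $m=\lfloor V'/B-\ell-7C_1\Delta\rfloor$.

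If $L\ge\lambda$ and $m\ge1$, place the first $(m+\ell)B$ fragments as in Lemma~\ref{lem:pairs}. Between $7C_1\Delta B$ and $(7C_1\Delta+1)B$ bulk fragments remain, and we store them on independent uniform $R_0$-subsets. By \eqref{eq:bern}, except with negligible probability, each server stores at most $m+2\ell+O(\Delta)\le L+\ell+O(\Delta)$ bulk fragments. As $\ell=O(\sqrt{L\lambda})$, this is \eqref{eq:bulkmem}.

Otherwise, either $L<\lambda$ or $L\le\gamma\lambda+\ell+7C_1\Delta+1$. In both cases $L=O(\lambda)$. We then store all bulk fragments on independent uniform $R_0$-subsets. This takes memory $O(\lambda)$ except with negligible probability, and these fragments start from spread zero.

In either case Lemma~\ref{lem:contract}, with $R_0$ large enough, shows that the spread after the bulk is at most $\delta\gamma\lambda/4$, except with the probability allowed in (a). Condition on such levels. The number of unclaimed ticks before time $\max_bz_b$ is Poisson with mean at most $\delta N/3$, so it is at most $\delta N$ except with negligible probability. The bulk is then downloaded within the first $V+x$ ticks. In the word formed by the other $N$ of these ticks, the positions up to $(1-\delta)N$ carry independent uniform servers. If $V'=0$, then all positions do.

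We check that this word is regular, except with negligible probability. If $V'>0$, the count of a given server is dominated by a sum of independent Poisson and binomial variables with total mean at most $2\gamma\lambda$. It exceeds $\kappa\lambda$ with probability at most $(2e\gamma/\kappa)^{\kappa\lambda}$, and we take a union bound over the $B=n$ servers. If $V'=0$, we apply the Chernoff bound in the same way to the number of other positions that share the server of a given position, and take a union bound over the $N=n^{O(1)}$ positions. For small $\gamma$ this proves (W1).

In a block of $j$ independent positions, the expected number of absent servers is at most $Be^{-j/B}$. A violation of (W2) requires an excess of at least $\delta je^{-j/B}$. By bounded differences, it has probability at most $\exp(-2\delta^2je^{-2j/B})$. For $v_0/2\le j\le\gamma\lambda B$ we have $je^{-2j/B}\ge\min\{v_0/(2e^2),n^{1-2\gamma}\}$, so a union bound proves (W2).

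Place the tail independently of the bulk. Let $G$ be the event that the bulk meets its memory bound, is downloaded within $V+x$ ticks, and leaves a regular word. Then (a) holds, and Lemma~\ref{lem:tail} gives (b) and (c). On outcomes that violate the memory bound, which lie outside $G$, we use instead a fixed outcome that meets it.
\end{IEEEproof}

\section{Comparison with MDS codes}\label{sec:mds}

In this section we prove Theorem~\ref{thm:mds}. We will use $\sqrt{2Lt}=\sqrt{2L\lambda}+o(\sqrt L)$ for $t=\lambda+O(\ln\lambda)$.

\subsection{MDS storage}

Under MDS storage, $T=V$ exactly when $\max_bZ_b\le K$. If $V\ge B$, then \eqref{eq:bern} with $t=\lambda+\ln\lambda$ and a union bound give the upper bound in \eqref{eq:Kmds}. If $V<B$, then $P(\max_bZ_b\ge k)\le BL^k/k!\le V/k!$, which tends to zero for $k=\lceil\lambda\rceil$.

For the lower bound let $t=\lambda-2\ln\lambda$. If $L<\lambda$ or $d_t<0$, then $L=O(\lambda)$ and the bound $K\ge L$ suffices. Otherwise $\pi_t\to1$ in Lemma~\ref{lem:private}, so $K_\mds(\eta)\ge L+d_t=L+\sqrt{2L\lambda}-o(\sqrt L)-O(\lambda)$.

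\subsection{Achievability for replication}

Apply Proposition~\ref{prop:scheme} with $x=0$, $t=\lambda+\ln\lambda$, $\omega_v=\ln v+\delta\lambda$, and $M=A+1$. Since $N\le\lambda n$, we have $\sum_{v\in\cT}e^{-\omega_v}=O(\lambda n^{-\delta})$. Thus \eqref{eq:inputs} holds, and $P(T>V)\to0$ on average over the scheme. Some outcome of the scheme does at least as well as this average.

By \eqref{eq:tailmem}, $K_{\rm tail}\le(\frac12+O(\delta))\lambda^2$. In \eqref{eq:bulkmem} we have
\[
(L\lambda^3)^{1/4}=\lambda^{-1/4}\big(\sqrt L\,\lambda^2\big)^{1/2}=o(\sqrt L+\lambda^2).
\]
Letting $\delta\to0$ sufficiently slowly gives the upper bound in \eqref{eq:Krep} and the last assertion of the theorem.

\subsection{Converse for replication}

Consider a scheme and a policy with $K=K_\rep(\eta)$ and $P(T=V)\ge\eta$. Lemma~\ref{lem:private} with $y=1$ and $t=\lambda-2\ln\lambda$ gives
\[
\zeta\ge\sqrt{2L\lambda}-o(\sqrt L)-O(\lambda).
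\]
As before, this is trivial when the lemma does not apply. If $L\ge\lambda^5$, then $\lambda^2=o(\sqrt L)$, and \eqref{eq:count} with $I=\emptyset$ finishes the proof.

If $L<\lambda^5$, then $K\le2\lambda^5$ by the upper bound. Let $I$ be the set of ranks $s$ with $\lambda^6\le s\le n/2$. For $s\in I$, inequality \eqref{eq:c1} with $j=\lfloor\delta s\rfloor$ gives
\[
p_s\ge\frac{\ln(\eta j/K)}{s+j}\ge\frac{\ln s-O(\ln\lambda)}{(1+\delta)s}.
\]
Hence $\sum_{s\in I}(p_s-2/B)\ge(\frac12-O(\delta))\lambda^2$. Substituting in \eqref{eq:count} and letting $\delta\to0$ completes the proof of Theorem~\ref{thm:mds}.

\section{Optimal mean download time}\label{sec:mean}

In this section we prove Theorem~\ref{thm:mean}. Put $w=\epsilon V$ and $V_*=\min\{V,\lambda B\}$. By \eqref{eq:wald}, the requirement is $\E[T]\le V+w$. The hypotheses give
\[
\ln V_*\sim\lambda,\qquad V^{1-A}\le w\le AV_*,\qquad \Lambda=\lambda\ln(1+V_*/w),\qquad \lambda\ln(1+1/A)\le\Lambda=O(\lambda^2).
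\]
They also give
\begin{equation}\label{eq:small}
\min\{L,\lambda\}\le\sqrt{\lambda\min\{L,\lambda\}}=o(\Lambda).
\end{equation}
This is clear along subsequences with $L=o(\lambda)$. Along subsequences with $L/\lambda$ bounded away from zero, it holds because $V_*/w=\min\{L,\lambda\}/(\epsilon L)\to\infty$. If $L<\lambda$, then $\sigma=O(\sqrt{L\lambda}+1)=o(\Lambda)$. If $L\ge\lambda$, then
\[
t_*=\ln\frac{B}{\epsilon\sqrt L}\qquad\text{satisfies}\qquad(1-o(1))\lambda\le t_*=O(\lambda).
\]

\subsection{Achievability}

Apply Proposition~\ref{prop:scheme} with $M$ large in terms of $A$, and with
\[
x=\lfloor(1-\delta)w\rfloor,\qquad \omega_v=\ln(v^2/w)+\delta\lambda .
\]
Take $t=t_*+\delta\lambda$ if $L\ge\lambda$, and $t=\lambda$ otherwise. Let $a=\max\{x,v_0\}$. Then $a\ge w/2$, so $v^2/w\ge v/2$ for $v\ge a$, and \eqref{eq:inputs} holds.

We first bound the download time, starting from
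\[
\E[T]-V\le x+\E[(T-V-x)_+\one_G]+\E[(T-V)\one_{G^c}].
\]
The missing fragment of smallest index is delivered by the next tick of any of its servers. From any state, the expected number of further ticks is therefore at most the sum of $B/R_v$ over the missing fragments. Since $B/R_v\le v$ in the tail, properties (b) and (c) give
\[
\E[(T-V-x)_+\one_G]\le\sum_{v\in\cT}v\Big(\frac{w}{v^2}n^{-\delta}+O(n^{-M})\Big)=o(w).
\]
The sum of $B/R_v$ over all fragments is $O(n^{2A})$, because $B=n$ whenever the bulk is nonempty. For $L<\lambda$, property (a) thus gives $\E[(T-V)\one_{G^c}]=o(w)$.

For $L\ge\lambda$, the memory is at most $K=L+O(\sqrt{L\lambda}+\lambda^2)$, and the download is complete once every server has ticked $K$ times. By \eqref{eq:bern}, this happens within $V+\lceil B\sqrt L\lambda^2\rceil$ ticks except with negligible probability. Hence
\[
\E[(T-V)\one_{G^c}]\le\lceil B\sqrt L\lambda^2\rceil\,2Be^{-t}+o(w)=O(\lambda^2n^{-\delta}w)+o(w)=o(w).
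\]
Altogether $\E[T]\le V+(1-\delta)w+o(w)$. Some outcome of the scheme therefore has $\E[T]\le V+w$.

We next bound the memory. The function $\omega_v/v$ is decreasing for real $v\ge a$, so
\begin{equation}\label{eq:integral}
\sum_{v\in\cT}\frac{\omega_v}{v}\le\int_a^N\frac{\ln(v^2/w)+\delta\lambda}{v}\,dv=\ln\frac Na\,\Big(\ln\frac{Na}{w}+\delta\lambda\Big).
\end{equation}
Note that $N\le V_*+x$ and $\ln N\sim\lambda$. If $x\ge v_0$, then $(1-2\delta)w\le a\le w$. The two factors on the right of \eqref{eq:integral} are then at most $(1-2\delta)^{-1}\ln(1+V_*/w)$ and $(1+2\delta)\lambda$. If $x<v_0$, then $w\le2v_0$, so $\ln(V_*/w)\ge(1-o(1))\lambda$ and $v_0=o(\Lambda)$. The two factors are then at most $(1+o(1))\lambda$ and $(1+2\delta)\ln(V_*/w)$. In both cases $K_{\rm tail}\le(1+O(\delta))\Lambda$.

If the bulk is nonempty, then $L\ge\gamma\lambda/2$, and $\lambda=o(\Lambda)$ by \eqref{eq:small}. For $L<\lambda$ this gives $K_{\rm bulk}=o(\Lambda)$. For $L\ge\lambda$ we have $\sqrt{2Lt}\le(1+\delta)\sigma$, $\sqrt L=o(\sigma)$, and $(L\lambda^3)^{1/4}=O(\sqrt{\sigma\lambda})=o(\sigma+\Lambda)$. The total memory is therefore at most $L+(1+O(\delta))(\Lambda+\sigma)$, where $\delta$ is arbitrarily small.

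\subsection{Converse}

Consider a scheme and a policy with $K=K^*(\epsilon)$ and $\E[T]\le V+w$. We first show that
\begin{equation}\label{eq:zeta}
\zeta\ge\sigma-o(\sigma+\Lambda).
\end{equation}
This is trivial if $L<\lambda$. Otherwise let $t=t_*-3\ln\lambda$ and $y=\lceil2\epsilon L+\sqrt L\rceil$. Then
\[
\pi_t=1-\exp(-\epsilon\sqrt L\lambda^2/4)\ge0.6\min\{1,\epsilon\sqrt L\lambda^2/4\},
\]
and so $By\pi_t>\epsilon LB=w$. Lemma~\ref{lem:private} forces $\zeta>d_t-y-1$, an inequality that also holds when $d_t<0$. Its right side is $(1-o(1))\sigma-O(\lambda)$, and \eqref{eq:zeta} follows from \eqref{eq:small}.

If $L\ge\lambda^5$, then $\Lambda=o(\sigma)$, and \eqref{eq:count} finishes the proof. Assume that $L<\lambda^5$, so that $K\le2\lambda^5$. Let $s_0=\lceil\max\{\lambda^6,w/\lambda\}\rceil$, and let $I$ be the set of ranks $s$ with $s_0\le s\le(1-\delta)V_*$. We claim that, uniformly for $s\in I$,
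\begin{equation}\label{eq:profile}
p_s\ge\frac{\ln((s+w)^2/w)-O(\ln\lambda)}{(1+2\delta)(s+w)} .
\end{equation}
Take $j=\lfloor\delta s\rfloor$ in Lemma~\ref{lem:coupon}. If $s\le\lambda^2w$, then both $\ln(j/K)$ and $\ln((s+w)^2/w)$ equal $\ln s+O(\ln\lambda)$, and the claim follows from \eqref{eq:c2}. If $s>\lambda^2w$, we may assume that $p_s=O(\lambda/s)$, since otherwise \eqref{eq:profile} already holds. Then $p_s=o(1)$ and $2p_sw<1$, so \eqref{eq:c3} gives
\[
(1-p_s)^{s+j}\le\frac{4eKp_sw}{j}\le\lambda^{O(1)}\frac{w}{s^2}.
\]
Taking logarithms proves the claim.

Put $a'=s_0+w$ and $b'=(1-\delta)V_*+w$. Summing \eqref{eq:profile} and comparing with an integral, we obtain
\[
\sum_{s\in I}p_s\ge\frac1{1+2\delta}\,\ln\frac{b'}{a'}\,\Big(\ln\frac{a'b'}{w}-O(\ln\lambda)\Big)-o(1).
\]
If $w\ge\lambda^7$, then $a'\sim w$, and the last two factors are at least $(1-\delta-o(1))\ln(1+V_*/w)$ and $(1-o(1))\lambda$. If $w<\lambda^7$, they are asymptotic to $\lambda$ and $\ln(1+V_*/w)$. Hence $\sum_{s\in I}p_s\ge(1-O(\delta))\Lambda$. Also $|I|/B\le\min\{L,\lambda\}=o(\Lambda)$. Together with \eqref{eq:count} and \eqref{eq:zeta}, this gives $K\ge L+(1-O(\delta))(\Lambda+\sigma)$. Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:mean}.

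\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

For identical exponential servers, in the ranges of Theorems~\ref{thm:mds} and~\ref{thm:mean}, the redundancy that replication needs is the sum of two terms. The square-root term pays for the unequal progress of the servers, and is met by storing some fragments twice. The logarithmic term pays for collecting the last fragments, and is met by replication factors that grow towards the end of a fixed download order. When the aim is to finish at the ideal time, MDS coding needs the same first term and saves only the second.

\subsection{Discussion and further directions}

The results are asymptotic, and we have not estimated the system size at which the leading terms become accurate. The placements are random, and explicit placements with the same constants would be useful. For $L$ of order $\lambda^4$ or more, we have only shown that $K_\rep-K_\mds=o(\sqrt L)$, and the true size of this difference remains open.

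The model measures latency alone. For large $L$ our schemes store most fragments once, so they do not protect against the loss of a server. The analysis also relies on memoryless service and free cancellation. With a startup delay, as in the shifted exponential model, cancelled work is lost, and the optimal trade-off may be different.

\appendices

\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

Let $\theta=R/20$, and define
\[
P_+=\frac1B\sum_be^{\theta z_b},\qquad P_-=\frac1B\sum_be^{-\theta z_b},\qquad\Gamma=P_+P_- .
\]
Then $e^{\theta\Omega}/B^2\le\Gamma\le e^{\theta\Omega}$. The numbers $U_b^\pm=e^{\pm\theta z_b}/P_\pm$ have average one for each sign, and $U_b^+U_b^-=1/\Gamma$. For a uniform pair $\{a,b\}$ of distinct servers, let $\nu_\pm=\E\min\{U_a^\pm,U_b^\pm\}\le1$.

Split the next $R$-subset at random into $R/2$ pairs. By (P2), the new values of $P_+$ and $P_-$ are at most those obtained by adding $2W/R$ to the lower level in each pair. These are $P_+(1+\alpha_+)$ and $P_-(1-\alpha_-)$, where
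\[
\alpha_+=\frac{e^{W/10}-1}{B}\sum_{\text{pairs}}\min\{U_a^+,U_b^+\},\qquad
\alpha_-=\frac{1-e^{-W/10}}{B}\sum_{\text{pairs}}\max\{U_a^-,U_b^-\}.
\]
The new potential therefore satisfies $\Gamma'\le\Gamma(1+\alpha_+-\alpha_-)$. Since $\E e^{W/10}=10/9$ and $\E e^{-W/10}=10/11$,
\[
\E[\Gamma'\mid z]\le\Gamma\Big(1+\frac{\theta\xi}{B}\Big),\qquad \xi=\frac{10}{9}\nu_+-\frac{10}{11}(2-\nu_-)\le\frac{20}{99}.
\]
Suppose that $\Gamma\ge100$. At a server of median level, one of $U^+$ and $U^-$ is at most $1/10$. For that sign, at most $B/2$ servers have a value above $1/10$. Given that $a$ is one of them, $b$ is another with probability at most $1/2$. The corresponding $\nu$ is thus at most $1/10+1/2$. It follows that
\[
\xi\le\max\Big\{\frac23-\frac{10}{11},\ \frac{10}{9}-\frac{14}{11}\Big\}\le-\frac17 .
\]
In every state, therefore, $\E[\Gamma'\mid z]\le(1-\theta/(7B))\Gamma+35\theta/B$. After $k$ steps,
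\[
\E[\Gamma_k]\le e^{\theta(\Omega_0-k/(7B))}+245 .
\]
Markov's inequality and $e^{\theta\Omega_k}\le B^2\Gamma_k$ finish the proof.

\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

Here $n=B$ and $\Delta\ge\lambda$. Let $\bar z$ denote the current average level, and let step $k$ denote the state after $k$ of the $\ell B$ paired fragments. Call a server \emph{exceptional} at step $k$ if
\[
|z_b-\bar z|>h_k,\qquad h_k=\ell-k/B+C_2\Delta,
\]
where $C_2$ is a large constant. We first show that few servers are exceptional. We then deduce that a server far from the average approaches it at the full possible speed.

\emph{Step 1.} At step $0$ the levels are independent sums of $m$ unit exponentials. By \eqref{eq:bern}, all of them lie within $\ell$ of $m$, except with probability $2Be^{-t}$. Every other event excluded below has negligible probability. Applying \eqref{eq:bern} to $B\bar z$ gives $|\bar z-m|=O(\ell/\sqrt B)$. Hence no server is exceptional at step $0$.

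By \eqref{eq:bern} with $\lambda/400$ in place of $t$, a given level lies outside $[m-\ell/20,m+\ell/20]$ with probability at most $2B^{-1/400}$. By the Chernoff bound, at most $B^{1-2c}$ levels do so. Let $z'$ be obtained by projecting each level onto this interval, and apply the same pours to $z$ and $z'$. By (P1), $\|z-z'\|_1\le\ell B^{1-2c}$ at every step. Consequently $|\bar z-\bar z'|\le\ell B^{-2c}$, and at most $B^{1-c}$ servers have $|z_b-z_b'|>\ell B^{-c}$.

By Lemma~\ref{lem:contract} with $R=2$ and a union bound, the spread of $z'$ at every step $k\le\ell B$ is at most
\[
\Big(\frac\ell{10}-\frac{k}{7B}\Big)_++O(\lambda)\le\ell-\frac kB+O(\lambda).
\]
For large $C_2$, at most $B^{1-c}$ servers are therefore exceptional at any step.

\emph{Step 2.} Except with negligible probability, every volume is at most some $W_*=O(\lambda)$, and the following statements about pours $k+1,\dots,\ell B$ hold for all $k$ and all servers $b$.
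\begin{itemize}
\item[(i)] They raise $\bar z$ by $\ell-k/B+O(\Delta)$.
\item[(ii)] Those whose pair contains $b$ have total volume $2(\ell-k/B)+O(\Delta)$.
\item[(iii)] Those that pair $b$ with a server that is exceptional just before the pour have total volume $O(\Delta)$.
\end{itemize}
Statements (i) and (ii) follow from Bernstein's inequality, with error $O(\sqrt{\ell\lambda}+\lambda)$. For (iii), count only pours made while at most $B^{1-c}$ servers are exceptional. By Step~1 this omits nothing. Given the past, a pour is counted with probability at most $3B^{-1-c}$, independently of its volume $W$, and $\E e^{W/2}=2$. The total counted volume $X$ thus satisfies $\E e^{X/2}\le\exp(3\ell B^{-c})$. Markov's inequality gives $X=O(\ell B^{-c}+\lambda)$.

\emph{Step 3.} Fix a server $b$. Let $k$ be the last step at which $z_b-\bar z\le h_k+W_*$. Such a step exists, since step $0$ qualifies. In each pour after the $(k+1)$th that involves $b$, a nonexceptional partner lies more than $W_*$ below $b$, and so $b$ receives nothing. By (iii), $z_b$ rises by only $O(\Delta)$ after step $k$. By (i), at the end,
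\[
z_b-\bar z\le h_k-(\ell-k/B)+O(\Delta)=O(\Delta).
\]
Similarly, let $k$ be the last step at which $z_b-\bar z\ge-h_k-W_*$. In each pour after the $(k+1)$th that involves $b$ and a nonexceptional partner, $b$ receives the whole volume. By (i)--(iii), at the end,
\[
z_b-\bar z\ge-h_k+2(\ell-k/B)-(\ell-k/B)-O(\Delta)=-O(\Delta).
\]
The final spread is therefore $O(\Delta)$, with a constant that does not depend on $m$.

\end{document}
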